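# Fréchet Approximation from $L^2$ Approximation: Cosine Networks, Barron Spaces, and the Exact Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating the symbol of an operator by a neural network calls for control of all derivatives, so the error is naturally measured in a Fréchet metric. Abdeljawad and Dittrich showed that an $L^2$ bound suffices if the semi-norms obey a growth condition, and that this argument does not apply to the exponential spectral Barron space. We determine what an $L^2$ bound implies without that condition, for shallow cosine networks with unrestricted outer weights on $[0,1]^d$, with $d$ fixed.

Suppose that $N$ frequencies approximate a function in the unit ball of the Barron space with weight $e^{c|\xi|^\beta}$ to $L^2$ error $e^{-L}$. Then, as $L\to\infty$, rescaling the outer weights yields a Fréchet error of at most
$$2^{-(1+o(1))L/\ln\max\{N,L^\gamma\}+O(1)},\qquad \gamma=\max\{1,1/\beta\}.$$
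Examples show that this is optimal in the worst case when the frequencies are kept fixed. For trainable frequencies the worst-case exponent has order $L/\ln L$, and we find its constant for $d=1$. The key step is a sharp Bernstein-type inequality for the distance to the span of $N$ exponentials, which depends on neither the size nor the separation of the frequencies. We also construct a bounded smooth activation for which arbitrarily small $L^2$ error does not force small Fréchet error at any fixed width.

**Keywords:** Neural Networks, Approximation Rates, Symbol Approximation, Barron Spaces, Fréchet Spaces, Exponential Sums

**MSC 2020:** 41A17, 41A25, 41A28, 41A30, 46E10, 68T07

## 1. Introduction

Neural operators approximate maps between function spaces [11]. If the map is a Fourier multiplier or a pseudodifferential operator, one may approximate its symbol instead. Symbol classes carry a semi-norm for each order of differentiation. Abdeljawad and Dittrich [1] therefore studied approximation by shallow networks in the Fréchet metric
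$$
d_{\mathcal V}(f)=\sum_{\ell=0}^\infty 2^{-\ell}\frac{p_\ell(f)}{1+p_\ell(f)}. \tag{1.1}
$$
We work in the setting of their first example, where $p_\ell$ is the Sobolev norm of order $\ell$ on $\mathcal U=[0,1]^d$ and $\mathcal V=C^\infty(\mathcal U)$.

Two general principles are proved in [1]. The first needs an approximation rate in every $p_\ell$. The second, [1, Theorem 4.1], needs a rate only in $p_0$, provided that
$$
p_\ell\le M_\ell\, p_0 \tag{1.2}
$$
holds on a vector space containing the targets and the networks. This condition holds for bandlimited functions on $\mathbb R^d$. However, [1, Section 4.1] shows that the second principle cannot be applied to cosine networks and the exponential spectral Barron space $\mathcal B_{\beta,c}(\mathcal U)$. In fact, by Rellich's theorem, (1.2) can hold on the cube only for finite-dimensional spaces. We ask how much of the conclusion survives when (1.2) is dropped.

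Known rates do not answer this question. The theory that began with Barron [2] provides Sobolev rates for cosine networks [15] and for other smooth activations; see [8, 12] for recent sharp results. These are rates for a whole class of targets. They do not say whether a particular target with an unusually good $L^2$ approximant also has a good Sobolev approximant of the same width.

The closest result of this kind that we know concerns algebraic polynomials, whose Sobolev norms interpolate uniformly in the degree [3]. For sums of $N$ exponentials, Nikolskii-type inequalities hold uniformly in the frequencies [4, 6, 7]. Markov-type inequalities necessarily depend on the size of the frequencies, and even for small frequencies they lose a factor of order $N^2$ at the boundary [6]. Ordinary mollification preserves the frequencies, but gives only interior estimates.

Our first result is a substitute for (1.2). Let $V_\Lambda$ be the span of $N$ exponentials, and let $E_\ell$ denote distance in $H^\ell(\mathcal U)$. For $f\in H^m(\mathcal U)$ and $1\le\ell<m$ we prove
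$$
E_\ell(f,V_\Lambda)\le C_{d,m}\Big(N^\ell E_0(f,V_\Lambda)+E_0(f,V_\Lambda)^{1-\ell/m}\,p_m(f)^{\ell/m}\Big).
$$
The frequencies may be large, clustered, or complex. Both terms are needed, and the factor $N^\ell$ is optimal. It follows that for every $f\in C^\infty(\mathcal U)$, the best $H^\ell$ error at a given width is at most a constant times the best $L^2$ error at that width raised to the power $1-\eta$, for any fixed $\eta\in(0,1)$.

Our second result gives the loss in the Fréchet metric on the unit ball of $\mathcal B_{\beta,c}(\mathcal U)$, for all $\beta,c>0$. If $N$ fixed frequencies achieve $L^2$ error $e^{-L}$, then the Fréchet error $\Phi$ they guarantee in the worst case satisfies
$$
\log_2\frac1\Phi=(1+o(1))\frac{L}{\ln\max\{N,L^\gamma\}}+O(1),\qquad \gamma=\max\{1,1/\beta\},
$$
as $L\to\infty$, uniformly in $N$. Thus, for fixed frequencies, an $L^2$ rate guarantees a Fréchet rate exactly when it is faster than every power of $N$.

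If the frequencies may be chosen again at the same width, the worst-case exponent over all widths lies between $(1-o(1))L/(d\gamma\ln L)$ and $(1+o(1))L/(\gamma\ln L)$. So the $L^2$ error does control the Fréchet error, but no bound by a power of the $L^2$ error is possible.

Throughout, the domain is the cube and the constants depend on $d$. We impose no bound on the outer weights. For trainable frequencies and $d\ge2$, the constant in the exponent is determined only within the factor $d$ above.

Section 2 collects notation and the results we quote. Section 3 proves the Sobolev estimates, and Section 4 proves the upper and lower bounds in the Fréchet metric. Appendix A shows that the results do not extend to all smooth activations.

## 2. Preliminaries

We write $\hat F(\xi)=(2\pi)^{-d/2}\int F(x)e^{-ix\cdot\xi}dx$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $e_\theta(x)=e^{i\theta\cdot x}$. Functions may be complex-valued, although the targets in all our examples are real. The letter $C$ denotes constants that may change from line to line.

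### 2.1. Function Spaces

We use the metric (1.1) with $p_\ell(f)^2=\sum_{|\alpha|\le\ell}\|\partial^\alpha f\|_{L^2(\mathcal U)}^2$.

**Lemma 2.1 (Estimates for the Metric).** *Let $h\in C^\infty(\mathcal U)$ and let $k\ge0$ be an integer.*

1. *If $p_k(h)\le2^{-k}$, then $d_{\mathcal V}(h)\le3\cdot2^{-k}$.*
2. *Let $0<s\le1$. Suppose that for every $x'\in[0,1]^{d-1}$ there are $t\in[0,1]$ and $j\le k$ with $|\partial_1^jh(t,x')|\ge s$. Then $d_{\mathcal V}(h)\ge2^{-k-3}s$.*

*Proof.* For (1), split the series (1.1) after the index $k$, as in [1]. For (2), apply $\sup|u|\le\sqrt2\|u\|_{H^1(0,1)}$ on each line and integrate over $x'$. This gives $p_{k+1}(h)\ge s/2$. Now keep only the term of index $k+1$. ∎

**Definition 2.2 (Exponential Spectral Barron Space [1, 15]).** For $\beta,c>0$, the space $\mathcal B_{\beta,c}(\mathcal U)$ is defined by the norm
$$
\|f\|_{\mathcal B_{\beta,c}(\mathcal U)}=\inf\Big\{\int e^{c|\xi|^\beta}|\hat F(\xi)|\,d\xi:\ F\in L^1(\mathbb R^d),\ F|_{\mathcal U}=f\Big\}.
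$$
We denote its unit ball by $\mathbb B$ and put $\gamma=\max\{1,1/\beta\}$.

For a finite sum $u=\sum_ja_je_{\xi_j}$ with $\xi_j\in\mathbb R^d$, set
$$[u]=(2\pi)^{d/2}\sum_j|a_j|e^{c|\xi_j|^\beta}.$$
Such sums need not belong to the Barron space when $\beta\ge1$. The next lemma lets us use them as examples nevertheless.

**Lemma 2.3.** *If $[u]<1$, then some sequence in $\mathbb B$ converges to $u$ in every $p_\ell$.*

*Proof.* Take a real Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is nonnegative and compactly supported. As $\tau\to0$, the functions $u\,\varphi(\tau\,\cdot)$ converge to $u$ in every $p_\ell$. Their Barron norms are at most $\sum_j|a_j|\int e^{c|\xi_j+\tau\zeta|^\beta}\hat\varphi(\zeta)\,d\zeta$, which tends to $[u]$. ∎

### 2.2. Approximation with Shallow Networks

For a finite nonempty set $\Lambda\subset\mathbb C^d$, let $V_\Lambda=\operatorname{span}\{e_\theta:\theta\in\Lambda\}$. As in [1, 15], the (complex) cosine networks of width $N$ are
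$$
\Sigma_N=\bigcup\{V_\Lambda:\ \Lambda\subset\mathbb R^d,\ |\Lambda|\le N\}.
$$
For a set $\mathcal A$ of smooth functions, put
$$
E_\ell(f,\mathcal A)=\inf_{g\in\mathcal A}p_\ell(f-g),\qquad E_{\mathcal V}(f,\mathcal A)=\inf_{g\in\mathcal A}d_{\mathcal V}(f-g).
$$

**Definition 2.4 (Guaranteed Fréchet Errors).** For $0<\delta<1$, define
$$
\begin{aligned}
\Phi(N,\delta)&=\sup\{E_{\mathcal V}(f,V_\Lambda):\ f\in\mathbb B,\ \Lambda\subset\mathbb R^d,\ |\Lambda|\le N,\ E_0(f,V_\Lambda)<\delta\},\\
\Psi(\delta)&=\sup\{E_{\mathcal V}(f,\Sigma_N):\ f\in\mathbb B,\ N\in\mathbb N,\ E_0(f,\Sigma_N)<\delta\}.
\end{aligned}
$$
We always write $L=\ln(1/\delta)$.

Thus $\Phi$ refers to fixed frequencies and $\Psi$ to trainable ones. Distances to a set are continuous. By Lemma 2.3, neither supremum changes if we also admit trigonometric sums $f$ with $[f]<1$.

**Proposition 2.5 (Siegel and Xu [15, Theorem 2]).** *For $0<\beta<1$ and $c>0$ there are $C,c'>0$, depending on $d,\beta,c$, such that $E_0(f,\Sigma_N)\le Ce^{-c'N^{\beta/d}}$ for all $f\in\mathbb B$ and $N\in\mathbb N$.*

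### 2.3. Trigonometric Polynomials

Let $\mu$ be normalized arc length on the unit circle $\mathbb T$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb T$. We use two classical inequalities.

The first is Kolmogorov's inequality. There is an absolute constant $C_*$ such that
$$
\mu\Big\{z:\Big|\sum_{k=a}^b\hat\nu(k)z^k\Big|>s\Big\}\le\frac{C_*\|\nu\|}{s} \tag{2.1}
$$
for all complex measures $\nu$ on $\mathbb T$, integers $a\le b$, and $s>0$. For $\nu\in L^1$ this follows from the weak type $(1,1)$ of the Riesz projection [18], since the sum is a difference of two modulated Riesz projections. Passing to Fejér means gives the general case.

The second is Mahler's inequality [13]. A nonzero polynomial $P=\sum_{k=0}^Da_kz^k$ satisfies
$$
\sum_k|a_k|\le2^D\exp\int\log|P|\,d\mu. \tag{2.2}
$$

## 3. Sobolev-Approximation without a Growth Condition

The following theorem turns an $L^2$ approximant into a Sobolev approximant. Each outer weight is multiplied by a number that does not depend on the target.

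**Theorem 3.1 (Rescaling of the Outer Weights).** *There is a constant $C$, depending only on $d$, with the following property. Let $N,m\in\mathbb N$, let $\Lambda\subset\mathbb C^d$ satisfy $|\Lambda|\le N$, and let $K\ge4N+8m$. Then there are numbers $(s_\theta)_{\theta\in\Lambda}$ such that the map*
$$S\Big(\sum_\theta a_\theta e_\theta\Big)=\sum_\theta s_\theta a_\theta e_\theta$$
*satisfies*
$$
p_\ell(F-Sg)\le C^mK^\ell\Big(p_0(F-g)+K^{-m}\big\||\xi|^m\hat F\big\|_{L^q(\mathbb R^d)}\Big) \tag{3.1}
$$
*for all $g\in V_\Lambda$, $0\le\ell\le m$, $q\in\{1,2\}$, and all $F$ with $\langle\xi\rangle^m\hat F\in L^q(\mathbb R^d)$.*

The difficulty is that nothing is known about $g$ outside $\mathcal U$. In one dimension, a mollifier must therefore look to the right near $0$ and to the left near $1$. Two different mollifiers usually produce two different networks. We construct a pair that produces the same one. For the Fréchet metric it will matter that the constant is only exponential in $m$, and that $N$ and $m$ enter the condition on $K$ additively.

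### 3.1. Construction of the Mollifiers

Polynomials that vanish at prescribed points yield identities for exponential sums, as in Turán's method [16]. We need such a polynomial with a bounded analytic part. The combination of duality with a weak type inequality used below is familiar from the interpolation theory of Hardy spaces [10].

**Lemma 3.2 (Prescribed Zeros).** *There is an absolute constant $C_0$ such that for any $z_1,\dots,z_N\in\mathbb C\setminus\{0\}$ there is a Laurent polynomial $T(z)=\sum_{|k|\le2N}t_kz^k$ with*
$$
T\ge0\text{ on }\mathbb T,\qquad t_0=1,\qquad T(z_j)=0\quad(1\le j\le N), \tag{3.2}
$$
*whose analytic part $T_+=\sum_{k\ge1}t_kz^k$ satisfies $\|T_+\|_\infty\le C_0$.*

*Proof.* Let $\mathcal C$ be the convex set of all $T=\sum_{|k|\le 2N}t_kz^k$ satisfying (3.2). It contains
$$T_Q(z)=Q(z)\overline{Q(1/\bar z)}$$
whenever $Q$ is a polynomial of degree at most $2N$ that vanishes at all $z_j$ and has $\int|Q|^2d\mu=1$. In particular, $\mathcal C$ is nonempty.

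Put $C_0=5C_*+1$ and suppose that $\|T_+\|_\infty>C_0$ for all $T\in\mathcal C$. By the Hahn–Banach theorem there is a complex measure $\nu$ with $\|\nu\|=1$ and
$$
\operatorname{Re}\int T_+\,d\nu\ge C_0\qquad(T\in\mathcal C). \tag{3.3}
$$
Let $G(z)=\sum_{k=1}^{2N}\hat\nu(-k)z^{-k}$, so that $\int T_+d\nu=\int TG\,d\mu$. By (2.1), the set $\{|G|>5C_*\}$ has measure at most $1/5$. Averaging over rotations, we find a rotated copy $X$ of the $5N$-th roots of unity with at most $N$ points in this set. Choose $Q$ to vanish at these points as well as at the $z_j$.

All exponents in $T_QG$ and in $T_Q$ have modulus less than $5N$. Their integrals therefore equal their averages over $X$, and
$$
\Big|\int T_QG\,d\mu\Big|=\frac1{5N}\Big|\sum_{z\in X}T_Q(z)G(z)\Big|\le\frac{5C_*}{5N}\sum_{z\in X}T_Q(z)=5C_*.
$$
This contradicts (3.3). ∎

Next we remove the small nonzero exponents, at a cost that does not depend on $N$.

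**Lemma 3.3 (Prescribed Zeros with a Gap).** *There is an absolute constant $C$ such that for all $M\in\mathbb N$ and $z_1,\dots,z_N\in\mathbb C\setminus\{0\}$ there are $A_+,A_-\in\operatorname{span}\{z^k:M\le k\le M+2N\}$ with*
$$
A_+(z_j)+A_-(1/z_j)=1\quad(1\le j\le N),\qquad\|A_\pm\|_\infty\le C^M.
$$

*Proof.* Take $T$ from Lemma 3.2. Then $|t_k|\le1$, and $0\le T\le C_1:=1+2C_0$ on $\mathbb T$. The Toeplitz matrix $(t_{j-k})_{|j|,|k|<M}$ is positive definite. Hence there is $W=\sum_{|k|<M}w_kz^k$ such that $TW$ has constant coefficient $1$ and vanishing coefficients for $0<|k|<M$. Define $A_\pm$ by
$$
T(z)W(z)=1-A_+(z)-A_-(1/z).
$$
These polynomials have the required exponents and satisfy the required identities.

To bound them, put $w=\sum_k|w_k|$ and $h=W/w$. Then $\log|h|\le0$ on $\mathbb T$, and (2.2) gives $\int\log|h|\,d\mu\ge-2M\ln2$. Jensen's inequality for the probability measure $T\,d\mu$ yields
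$$
\int|h|^2T\,d\mu\ge\exp\Big(2\int T\log|h|\,d\mu\Big)\ge\exp\Big(2C_1\int\log|h|\,d\mu\Big)\ge16^{-C_1M}.
$$
On the other hand, $\int|W|^2T\,d\mu=\int(TW)\overline W\,d\mu=\overline{w_0}$, which is at most $w$. Thus $w\le16^{C_1M}$. Finally,
$$
A_+(z)=-\sum_{|k|<M}w_kz^k\sum_{j\ge M-k}t_jz^j.
$$
Each inner sum is $T_+$ with fewer than $2M$ terms removed. Hence $\|A_+\|_\infty\le(C_0+2M)16^{C_1M}\le C^M$. The same argument applies to $A_-$, because $t_{-j}=\overline{t_j}$. ∎

**Lemma 3.4 (Matching One-Sided Mollifiers).** *Let $m\in\mathbb N$ and $\lambda_1,\dots,\lambda_N\in\mathbb C$. There are complex measures $\kappa_+$ on $[0,4m+2N]$ and $\kappa_-$ on $[-4m-2N,0]$ whose transforms $r_\pm(t)=\int e^{ity}d\kappa_\pm(y)$ satisfy $r_+(\lambda_j)=r_-(\lambda_j)$ for all $j$, and*
$$
|r_\pm(t)|\le C^m\min\{1,|t|^{-m}\},\qquad|1-r_\pm(t)|\le C^m\min\{1,|t|^m\}\qquad(t\in\mathbb R). \tag{3.4}
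$$
*The constant $C$ is absolute.*

*Proof.* We start from $b(t)=\int_0^1e^{ity}dy$ and apply the filter sharpening of Kaiser and Hamming [9]:
$$
\rho=\sum_{j=m}^{2m-1}\binom{2m-1}{j}b^j(1-b)^{2m-1-j}.
$$
This is the transform of a measure on $[0,2m]$, and $1-\rho$ is the same sum taken over $0\le j<m$. For real $t$ we have $|b|\le1$, so $|\rho|\le8^m|b|^m$ and $|1-\rho|\le8^m|1-b|^m$. Also $|b(t)|\le2/|t|$ and $|1-b(t)|\le|t|$. Hence $\rho$ satisfies (3.4) with $C=16$.

The function $\psi(t)=\rho(t)-\rho(-t)$ is the transform of a measure on $[-2m,2m]$, and
$$|\psi(t)|\le2\cdot16^m\min\{|t|^m,|t|^{-m}\}\qquad(t\in\mathbb R).$$
Apply Lemma 3.3 with $M=2m$ and $z_j=e^{i\lambda_j}$, and set
$$
r_+(t)=\rho(t)-\psi(t)A_+(e^{it}),\qquad r_-(t)=\rho(-t)+\psi(t)A_-(e^{-it}).
$$
The exponents of $A_\pm$ lie in $[2m,2m+2N]$, so the corresponding measures have the stated supports. The bounds on $\rho$, $\psi$ and $A_\pm$ give (3.4). Lastly,
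$$
r_+(t)-r_-(t)=\psi(t)\big(1-A_+(e^{it})-A_-(e^{-it})\big),
$$
which vanishes at every $\lambda_j$. ∎

*Proof of Theorem 3.1.* For each coordinate $l$, apply Lemma 3.4 to the numbers $\theta_l/K$, $\theta\in\Lambda$. Call the resulting transforms $r_{l,\pm}$. For $\omega\in\{+,-\}^d$, let $\kappa_\omega$ be the product measure with transform
$$
R_\omega(\xi)=\prod_{l=1}^dr_{l,\omega_l}(\xi_l/K),
$$
and put $S_\omega h(x)=\int h(x+y)\,d\kappa_\omega(y)$. For $\theta\in\Lambda$, the number $s_\theta=R_\omega(\theta)$ does not depend on $\omega$. Therefore $S_\omega g=Sg$ for all $g\in V_\Lambda$ and all $\omega$.

Let $I_+=(0,\frac12)$, $I_-=(\frac12,1)$ and $\mathcal U_\omega=\prod_lI_{\omega_l}$. Since $(4m+2N)/K\le\frac12$, we have $\mathcal U_\omega+\operatorname{supp}\kappa_\omega\subset\mathcal U$. With $h=(F-g)\chi_{\mathcal U}$, it follows that
$$
F-Sg=(F-S_\omega F)+S_\omega h\qquad\text{on }\mathcal U_\omega. \tag{3.5}
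$$

Write $u=|\xi|_\infty/K$ for $\xi\in\mathbb R^d$. By (3.4) and a telescoping sum,
$$|R_\omega(\xi)|\le C^m\min\{1,u^{-m}\},\qquad|1-R_\omega(\xi)|\le C^m\min\{1,u^m\}.$$
Since $\langle\xi\rangle\le\sqrt{d+1}\,K\max\{1,u\}$, we obtain for $\ell\le m$
$$
\langle\xi\rangle^\ell|R_\omega(\xi)|\le C^mK^\ell,\qquad\langle\xi\rangle^\ell|1-R_\omega(\xi)|\le C^mK^{\ell-m}|\xi|^m.
$$
Recall that $\sum_{|\alpha|\le\ell}\xi^{2\alpha}\le\langle\xi\rangle^{2\ell}$. The first bound and Plancherel's theorem give
$$\|S_\omega h\|_{H^\ell(\mathbb R^d)}\le C^mK^\ell p_0(F-g).$$
The second bound gives
$$p_\ell(F-S_\omega F)\le C^mK^{\ell-m}\big\||\xi|^m\hat F\big\|_{L^q}.$$
For $q=2$ this is again Plancherel's theorem. For $q=1$ it follows from Fourier inversion, Minkowski's inequality and $p_\ell(e_\xi)\le\langle\xi\rangle^\ell$.

The function $F-Sg$ belongs to $H^m(\mathcal U)$, so its squared norm is the sum of its squared norms on the $2^d$ cubes $\mathcal U_\omega$. Now (3.5) gives (3.1). ∎

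**Remark 3.5.** For real frequencies, $|s_\theta|\le C^m$. The $\ell^1$ norm of the outer weights thus grows by at most this factor. If $F$ is real and $\Lambda=-\Lambda\subset\mathbb R^d$, one may replace $Sg$ by its real part, which is a real cosine network with the same frequencies.

### 3.2. Approximation of Sobolev Functions

We now choose $K$ and obtain the announced substitute for (1.2).

**Theorem 3.6 (Bernstein Inequality for Distances).** *Let $1\le\ell<m$. For every $f\in H^m(\mathcal U)$ and every $\Lambda\subset\mathbb C^d$ with $|\Lambda|\le N$,*
$$
E_\ell(f,V_\Lambda)\le C_{d,m}\Big(N^\ell E_0(f,V_\Lambda)+E_0(f,V_\Lambda)^{1-\ell/m}p_m(f)^{\ell/m}\Big). \tag{3.6}
$$
*In every dimension, and already for real frequencies, the factor $N^\ell$ cannot be replaced by $o(N^\ell)$ and the second term cannot be omitted.*

*Proof.* Let $g$ be the best $L^2$ approximant from $V_\Lambda$ and put $\delta=p_0(f-g)$. We may assume $\delta>0$. Extend $f$ to $F\in H^m(\mathbb R^d)$ with norm at most $C_{d,m}p_m(f)$. Then (3.6) follows from (3.1) with $q=2$ and
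$$K=\max\{4N+8m,\ (p_m(f)/\delta)^{1/m}\}.$$

To see that $N^\ell$ is optimal, take
$$
\Lambda_N=\{(2\pi j,0,\dots,0):\ j\in\mathbb Z,\ |j|\le(N-1)/2\}, \tag{3.7}
$$
and let $f$ be the Bernoulli polynomial of degree $m$ in $x_1$. For $k<m$ and $j\ne0$, the $j$-th Fourier coefficient of $\partial_1^kf$ is $-m!(2\pi ij)^{k-m}$. Hence
$$
E_0(f,V_{\Lambda_N})\asymp N^{1/2-m},\qquad E_\ell(f,V_{\Lambda_N})\ge E_0(\partial_1^\ell f,V_{\Lambda_N})\asymp N^{\ell+1/2-m}.
$$
The second term of (3.6) has the smaller order $N^{\ell+1/2-m-\ell/(2m)}$, so the factor $N^\ell$ is needed.

For the last claim take $\Lambda=\{0\}$ and $f=\cos(2\pi nx_1)$, and let $n\to\infty$. ∎

For trainable frequencies the dependence on $N$ can be absorbed into the error.

**Corollary 3.7 (Approximation at the Same Width).** *Let $\ell\ge1$, $m>d\ell$ and $f\in H^m(\mathcal U)$. For all $N$,*
$$
E_\ell(f,\Sigma_N)\le C_{d,m}\,E_0(f,\Sigma_N)^{1-d\ell/m}\,p_m(f)^{d\ell/m}.
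$$
*In particular, if $f\in C^\infty(\mathcal U)$ and $0<\eta<1$, then $E_\ell(f,\Sigma_N)\le C_{f,\ell,\eta}\,E_0(f,\Sigma_N)^{1-\eta}$ for all $N$.*

*Proof.* Normalize $p_m(f)=1$. Truncating the Fourier series of a periodic $H^m$ extension gives $E_0(f,\Sigma_N)<C'N^{-m/d}$, with $C'=C'(d,m)$. Take any $\delta$ strictly between these two numbers. Then $N\le(C'/\delta)^{d/m}$, and some $\Lambda\subset\mathbb R^d$ with $|\Lambda|\le N$ has $E_0(f,V_\Lambda)<\delta$. By (3.6), $E_\ell(f,\Sigma_N)\le C\delta^{1-d\ell/m}$. Let $\delta$ decrease to $E_0(f,\Sigma_N)$. ∎

## 4. Fréchet-Approximation of the Exponential Spectral Barron Space

We now let $m$ grow with the accuracy. In this section $d$, $\beta$ and $c$ are fixed, and constants may depend on them.

**Theorem 4.1 (Exact Loss for Fixed Frequencies).** *Let $d\in\mathbb N$ and $\beta,c>0$. There is $c_0>0$ with the following property. For every $\eta\in(0,1)$ there is $\delta_0>0$ such that, for all $0<\delta<\delta_0$ and all $N\in\mathbb N$,*
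$$
c_0\,2^{-(1+\eta)L/\ln Z}\le\Phi(N,\delta)\le6\cdot2^{-(1-\eta)L/\ln Z},\qquad Z=\max\{N,L^\gamma\}.
$$
*The upper bound is achieved by rescaling the outer weights of any approximant with $L^2$ error less than $\delta$.*

The two entries of $Z$ come from different obstructions. The entry $N$ appears because the frequencies can impose a boundary condition that the target violates only in a high derivative. The entry $L^\gamma$ comes from the target class itself. We prove the upper bound here and the lower bound in Section 4.1.

*Proof of the upper bound.* Let $f\in\mathbb B$ and $g\in V_\Lambda$, with $|\Lambda|\le N$ and $p_0(f-g)<\delta$. Put
$$
\tau=\eta/4,\qquad K=Z^{1+\tau},\qquad m=\lceil L/(\tau\ln Z)\rceil.
$$
The estimates below hold for large $L$, uniformly in $N$. Since $Z\ge L$, we have $m\le1+L/(\tau\ln L)=o(L)$. Hence $m\le Z$, $m^{1/\beta}\le Z$, and $K\ge12Z\ge4N+8m$.

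Choose an extension $F$ of $f$ with $\int e^{c|\xi|^\beta}|\hat F|\,d\xi\le2$. Then
$$
\big\||\xi|^m\hat F\big\|_{L^1}\le2\sup_{t\ge0}t^me^{-ct^\beta}=2\Big(\frac m{ec\beta}\Big)^{m/\beta}\le C^mZ^m.
$$
Moreover $(Z/K)^m=Z^{-\tau m}\le\delta$. Theorem 3.1 with $q=1$ therefore gives
$$
p_\ell(f-Sg)\le C^mK^\ell\delta\le K^\ell e^{-(1-\tau)L}\qquad(0\le\ell\le m).
$$
Take $\ell=\lfloor(1-\eta)L/\ln Z\rfloor$, which is at most $m$. Since $2K\le Z^{1+2\tau}$,
$$
(2K)^\ell\le e^{(1+2\tau)(1-4\tau)L}\le e^{(1-\tau)L}.
$$
Thus $p_\ell(f-Sg)\le2^{-\ell}$, and Lemma 2.1(1) gives the bound. ∎

### 4.1. Limitations for Approximation from $L^2$ Bounds

Two of our three examples are built from
$$
u_k(t)=\sin^k(3t/k)=\sum_{j=0}^ka_je^{i\xi_jt},\qquad\xi_j=\frac{3(2j-k)}k,\qquad\sum_j|a_j|=1.
$$
We have $|u_k|\le(3/k)^k$ on $[0,1]$, and
$$
u_k^{(j)}(0)=0\quad(j<k),\qquad D_k:=u_k^{(k)}(0)=k!\,(3/k)^k\ge(3/e)^k\ge k/4. \tag{4.1}
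$$
We also fix the constant $a_*=\frac12(2\pi)^{-d/2}e^{-c3^\beta}$, which is less than $1$.

**Proposition 4.2 (Obstruction from the Frequencies).** *For $N\ge2$ and $0<\delta<1$,*
$$\Phi(N,\delta)\ge2^{-8}a_*\,2^{-L/\ln N}.$$

*Proof.* Let $k$ be the least odd integer with $k\ge L/\ln N$. Then $3/k\le|\xi_j|\le3$, so $|e^{i\xi_j}-1|\ge1/k$. Define
$$
v(t)=\frac{a_*}k\sum_{j=0}^k\frac{a_je^{i\xi_jt}}{e^{i\xi_j}-1},\qquad f(x)=v(x_1).
$$
The moduli of the coefficients sum to at most $a_*$. Hence $[f]\le\frac12$ and $|v^{(k)}|\le3^k$. Also $v(t+1)-v(t)=a_*u_k(t)/k$, so by (4.1),
$$
v^{(j)}(1)=v^{(j)}(0)\quad(j<k),\qquad v^{(k)}(1)-v^{(k)}(0)\ge a_*/4.
$$

We use the frequencies (3.7). Every omitted frequency $2\pi j$ has modulus at least $\pi N$. Integrating by parts $k$ times in the Fourier coefficients of $v$ and using Parseval's identity, we get
$$
E_0(f,V_{\Lambda_N})\le(\pi N)^{-k}3^k<N^{-k}\le\delta.
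$$
Every $g\in V_{\Lambda_N}$ is a $1$-periodic function of $x_1$. So $|\partial_1^k(f-g)|\ge a_*/8$ at $x_1=0$ or at $x_1=1$. Lemma 2.1(2) gives $d_{\mathcal V}(f-g)\ge2^{-k-6}a_*$. The claim follows because $k\le L/\ln N+2$. ∎

The second obstruction persists when the frequencies are trained. We use the classical fact that Hankel matrices formed from a sum of $n$ exponentials have rank at most $n$.

**Proposition 4.3 (Obstruction from the Target Class).** *For small $\delta$ there are a trigonometric sum $f$ and an integer $n=L^{\gamma-o(1)}$ such that $[f]<1$, $p_0(f)<\delta$, and*
$$
E_{\mathcal V}(f,\Sigma_n)\ge2^{-(1+o(1))L/(\gamma\ln L)}\qquad(\delta\to0).
$$

*Proof.* For every large $k$ we construct $f_k$ with $[f_k]<1$ and an integer $n=k^{\gamma+o(1)}$ such that
$$
p_0(f_k)\le e^{-(1+o(1))\gamma k\ln k},\qquad E_{\mathcal V}(f_k,\Sigma_n)\ge2^{-(1+o(1))k}. \tag{4.2}
$$
This suffices, since the first bound falls below $\delta$ for some $k=(1+o(1))L/(\gamma\ln L)$.

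We use the following observation twice. Let $H$ and $H'$ be matrices of size $n+1$, with $H$ invertible and $H'$ singular. Then $\|H-H'\|\ge\|H^{-1}\|^{-1}$ in operator norm, so some entry of $H-H'$ has modulus at least
$$
\frac1{(n+1)\|H^{-1}\|}. \tag{4.3}
$$

*Case $\beta\le1$.* Let $n=\lceil k^{1/\beta}\rceil$, $P=2n+1$, and
$$
G(t)=\frac{n+1}P\sum_{|j|\le n}\cos\big(2\pi(P+j)(t-n/P)\big).
$$
For $0\le l\le2n$, the value $G(l/P)$ equals $n+1$ if $l=n$, and $0$ otherwise. Thus $H=(G((j+l)/P))_{j,l=0}^n$ is $n+1$ times a permutation matrix.

Let $f_k(x)$ be the periodic $k$-fold antiderivative of $G(x_1)$ with mean zero. Its frequencies have moduli in $[n,8\pi n]$, so the moduli of its coefficients sum to at most $(n+1)n^{-k}$. This gives the first bound in (4.2). It also gives $[f_k]\to0$, because $n^\beta=O(k)$.

Let $g\in\Sigma_n$ and fix $x'$. The function $\partial_1^kg(\cdot,x')$ is a sum of at most $n$ exponentials. Its values at the points $(j+l)/P$ therefore form a singular matrix. By (4.3), $|\partial_1^k(f_k-g)(t,x')|\ge1$ at one of these points. Lemma 2.1(2) gives $d_{\mathcal V}(f_k-g)\ge2^{-k-3}$.

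*Case $\beta>1$.* Let $f_k(x)=a_*u_k(x_1)$ and $n=\lfloor k/(20\ln k)\rfloor$. Then $[f_k]\le\frac12$ and $p_0(f_k)\le(3/k)^k$. Consider
$$H=\big(a_*u_k^{(k-n+j+l)}(0)\big)_{j,l=0}^n.$$
Near $z=0$ we have
$$
\sum_{s\ge0}u_k^{(s)}(0)z^s=\sum_{j=0}^k\frac{a_j}{1-i\xi_jz}=\frac{D_kz^k}{\prod_{j=0}^k(1-i\xi_jz)}.
$$
Indeed, the numerator has degree at most $k$, and it vanishes to order $k$ at zero by (4.1).

After reversing its columns, $H$ is a lower triangular Toeplitz matrix. The inverse of that matrix is the triangular Toeplitz matrix formed from the first $n+1$ coefficients of $(a_*D_k)^{-1}\prod_j(1-i\xi_jz)$. Therefore
$$
\|H^{-1}\|\le\frac1{a_*D_k}\sum_{s=0}^n(3k+3)^s\le\frac{(3k+4)^n}{a_*(3/e)^k}.
$$
Since $\ln(3/e)>1/20$, the quantity (4.3) is at least $1$ for large $k$. For $g\in\Sigma_n$ and any $x'$, the matrix $(\partial_1^{k-n+j+l}g(0,x'))_{j,l=0}^n$ is singular. Lemma 2.1(2) now gives $d_{\mathcal V}(f_k-g)\ge2^{-k-n-3}$, which proves (4.2). ∎

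*Proof of the lower bound in Theorem 4.1.* If $N\ge L^\gamma$, use Proposition 4.2. Otherwise use the function of Proposition 4.3 with $\Lambda=\{0\}$. ∎

In particular, no algebraic $L^2$ rate, such as the Monte Carlo rate, guarantees a Fréchet rate for fixed frequencies.

**Corollary 4.4 (Admissible Rates).** *Let $\delta_N\in(0,1)$ tend to zero. Then $\Phi(N,\delta_N)\to0$ if and only if $N^r\delta_N\to0$ for every $r>0$.*

*Proof.* By Theorem 4.1, $\Phi(N,\delta_N)\to0$ exactly when $\min\{L/\ln N,\ L/(\gamma\ln L)\}\to\infty$, where $L=\ln(1/\delta_N)$. The second entry always tends to infinity. The first does so exactly under the stated condition. ∎

### 4.2. Approximation with Trainable Frequencies

We return to the nonlinear classes $\Sigma_N$ considered in [1]. Here the bound is uniform in the width.

**Theorem 4.5 (Loss for Trainable Frequencies).** *Let $d\in\mathbb N$ and $\beta,c>0$. As $\delta\to0$,*
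$$
\frac{1-o(1)}{d\gamma}\,\frac L{\ln L}\le\log_2\frac1{\Psi(\delta)}\le\frac{1+o(1)}\gamma\,\frac L{\ln L}.
$$
*If the supremum defining $\Psi$ is restricted to $N\le L^\gamma$, the factor $d$ can be omitted.*

Equivalently, on $\mathbb B$ and as $\varepsilon\to0$, any width that achieves $L^2$ error $\varepsilon^{A\log_2\ln(1/\varepsilon)}$ also achieves Fréchet error $\varepsilon$ if $A>d\gamma$. This implication fails if $0<A<\gamma$. For $d=1$ the threshold is therefore exactly $\gamma$.

*Proof.* The function of Proposition 4.3 is admissible for every width $N\le n$, since $0\in\Sigma_N$. This proves the right-hand inequality, also for the restricted supremum.

Let $N_\delta$ be the least integer such that $E_0(f,\Sigma_{N_\delta})<\delta$ for all $f\in\mathbb B$. Proposition 2.5 gives $N_\delta\le L^{d\gamma+o(1)}$. For $\beta\ge1$ we use here that $\mathcal B_{\beta,c}(\mathcal U)$ embeds continuously in $\mathcal B_{\beta',c}(\mathcal U)$ for every $\beta'\in(0,1)$.

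Suppose that $f\in\mathbb B$ and $E_0(f,\Sigma_N)<\delta$. Then some $\Lambda\subset\mathbb R^d$ with $|\Lambda|\le\min\{N,N_\delta\}$ satisfies $E_0(f,V_\Lambda)<\delta$. Since $V_\Lambda\subset\Sigma_N$,
$$
E_{\mathcal V}(f,\Sigma_N)\le\Phi(\min\{N,N_\delta\},\delta).
$$
Apply Theorem 4.1. In general $Z\le L^{d\gamma+o(1)}$, and $Z=L^\gamma$ when $N\le L^\gamma$. ∎

## Appendix A. Observations on Other Activation Functions

The principle of [1, Theorem 4.1] applies to any approximation class, whereas our proofs use the structure of exponentials. Some restriction on the activation is necessary. Let $\Sigma_N^\sigma$ be the set of sums $\sum_{j=1}^Na_j\sigma(w_j\cdot x+b_j)$ with unrestricted real parameters.

**Proposition A.1.** *There is a bounded $\sigma\in C^\infty(\mathbb R)$ with the following property. For every $N$ there is $n\in\mathbb N$ such that $f(x)=\sin(2\pi nx_1)$ satisfies*
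$$
E_0(f,\Sigma_1^\sigma)=0\qquad\text{and}\qquad E_1(f,\Sigma_N^\sigma)\ge1.
$$
*Consequently, for fixed $d,\beta,c$ and every $N$ there is $\varepsilon_N>0$ such that, for every $\delta>0$, some $f\in\mathbb B$ has $E_0(f,\Sigma_1^\sigma)<\delta$ and $E_{\mathcal V}(f,\Sigma_N^\sigma)\ge\varepsilon_N$.*

Writing a dense family of functions into the activation is an idea of Maiorov and Pinkus [14]. We store the family as a staircase, so that its derivatives are lost.

*Proof.* Let $\phi(t)$ be the multiple of $\exp(-1/(t(1-t)))$ on $(0,1)$ with integral $1$, extended by zero. Let $(y_j)_{j\ge0}$ be a sequence in $[-1,1]$ with $y_0=0$ that contains every finite sequence of rationals from $[-1,1]$ as a block. Define
$$
\sigma(t)=\int_{-\infty}^t\sum_{j\ge1}(y_j-y_{j-1})\,2^j\phi\big(2^j(s-j)\big)\,ds.
$$
This function is smooth and bounded. On $[j,j+1]$, $j\ge1$, it lies between $y_{j-1}$ and $y_j$.

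Let $u:[0,1]\to[-1,1]$ be continuous. Given $M$, choose $J$ with $|y_{J+j}-u(j/M)|\le1/M$ for $0\le j\le M$. Then $\sigma(Mt+J+1)$ converges uniformly to $u$ as $M\to\infty$. This proves $E_0(f,\Sigma_1^\sigma)=0$ for every $n$.

Now let $g\in\Sigma_N^\sigma$ and fix $x'$. On the corresponding line, each neuron has the form $a\sigma(wt+b)$. If $|w|>10N$, its derivative vanishes outside a set of measure $\sum_j2^{-j}/|w|\le1/(10N)$. If $|w|\le10N$, its derivative on $[0,1]$ is a sum of at most $10N+2$ functions $a'\phi(w't+b')$. Thus, outside a set of measure at most $1/10$, the derivative $\partial_1g(\cdot,x')$ agrees with a sum $h$ of at most $N(10N+2)$ such functions.

As the parameters vary, the sets $\{t\in[0,1]:h(t)>0\}$ form a definable family in the real exponential field. That structure is o-minimal by Wilkie's theorem [17]. In an o-minimal structure, the members of a definable family have a bounded number of connected components [5, Chapter 3]. Let the integer $Y=Y(N)\ge1$ be such a bound, and put $n=10Y$.

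On at least $n-2Y=4n/5$ of the intervals $(j/n,(j+1)/n)$, either $h>0$ throughout or $h\le0$ throughout. On one third of each such interval, $|2\pi n\cos(2\pi nt)-h(t)|\ge\pi n$. Hence $|\partial_1(f-g)(t,x')|\ge\pi n$ on a set of measure at least $\frac4{15}-\frac1{10}=\frac16$. Integrating over $x'$ gives $p_1(f-g)\ge\pi n/\sqrt6\ge1$.

For the last assertion, multiply $f$ by a positive constant so that $[f]<1$, and apply Lemma 2.3. ∎
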